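# The cost of limited switching among Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller runs $d$ independent Brownian motions, one at a time, until their joint position reaches the boundary of a box, and is paid a function of the exit point. For $d=2$, Mandelbaum, Shepp and Vanderbei found optimal strategies that switch infinitely often. We ask how much is lost when only $n$ switches are allowed. For $C^2$ payoffs, slicing time gives a loss of $O(1/n)$, whereas the local-time structure of the planar solution suggests $O(1/n^2)$. We prove that the exponent 1 is the best that holds in all dimensions. For every $\varepsilon\in(0,1)$ there is a fixed polynomial payoff in $O(\varepsilon^{-2})$ variables whose loss, maximized over starting points, is at least $cn^{-1-\varepsilon}$. The corresponding exponent for a small switching fee is $1/2$. The bound $cn^{-1-\varepsilon}$ also holds, for suitable polynomials on high-dimensional boxes, for the error of $n$ laminations in computing separately convex and rank-one convex envelopes.

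## 1. Introduction.

Let $B^1,\dots,B^d$ be independent Brownian motions on $[-1,1]$, absorbed at the endpoints, with their usual filtrations $\mathcal F^i$. Put $D=[-1,1]^d$. As in [10] and [15], a *switching strategy* is a family $T(t)=(T_1(t),\dots,T_d(t))$ of nondecreasing random clocks such that

$$T(0)=0,\qquad \sum_iT_i(t)=t,\qquad \{T(t)\le s\}\in\mathcal F^1_{s_1}\vee\dots\vee\mathcal F^d_{s_d}. \tag{1.1}$$

The switched process $X$ has coordinates $X_i(t)=B^i_{T_i(t)}$, and $\tau$ is its hitting time of $\partial D$. A continuous payoff $f$ has the value function

$$v(x)=\sup_TE_xf(X(\tau)).$$

Mandelbaum, Shepp and Vanderbei [10] computed $v$ for $d=2$ when $f$ is linear or strongly concave on each face. Their optimal process switches infinitely often along certain curves. To explain its behavior, they described an approximation that overshoots the curve by a small amount before each switch. This raises the question of how well finitely many switches can do.

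A *run* is a period during which a single coordinate moves. Formally, we consider strategies with stopping times $0=\tau_0\le\tau_1\le\dots\le\tau$ such that on $[\tau_{k-1},\tau_k]$ only one coordinate moves, and that coordinate is chosen at time $\tau_{k-1}$. The number of runs is $N=\min\{k:\tau_k=\tau\}$. Let $v_n$ be the value under the constraint $N\le n$.

**PROBLEM.** For smooth $f$, find the rate of decay of

$$e_n(f)=\sup_{x\in D}\,\bigl(v(x)-v_n(x)\bigr).$$

The planar solution suggests an answer. With overshoot $h$, each switch advances the process by about $h$ along a monotone curve, so there are about $1/h$ switches. Second-order smooth fit makes each of them cost about $h^3$. This heuristic gives $e_n\approx n^{-2}$. It seems to have little to do with the dimension, since a bounded martingale crosses a band of width $h$ only $O(1/h)$ times on average.

The closest earlier results point the same way. The posterior beliefs in a conversation about independent inputs form a bimartingale in the sense of Aumann and Hart [1], and limiting the number of messages limits the number of runs (see [9]). Braverman, Garg, Pankratov and Weinstein [4] proved that the resulting loss for the AND function has order exactly $n^{-2}$. Braverman and Schneider [5] proved a general upper bound, whose exponent deteriorates with the size of the problem, and asked for the worst-case rate. Their question concerns two vector coordinates. We settle the dimension-free exponent for many scalar coordinates, which does not answer their question.

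In stochastic control, approximation by a small switching fee $\kappa$ goes back to Evans and Friedman [6]. Barles and Jakobsen [2] bounded the error by $C\kappa^{1/3}$ for Bellman equations with Lipschitz data. In the calculus of variations, runs correspond to the laminations of Kohn and Strang [8]. See [3] for the analogue of the planar switching curve and [12] for numerical methods. An explicitly solvable switching problem with $d>2$ is treated in [14].

We show that the inverse-square heuristic fails in high dimensions, by essentially the largest possible margin, even for polynomial payoffs.

## 2. The main results.

All proofs are given in Section 3. Rescaling coordinates shows that the shape of the box affects only constants. Adding a constant to $f$ has no effect on the loss, so the payoffs in Theorem 2 may be taken nonnegative.

**2.1. A budget of switches.** The upper bound is a quantitative form of the familiar approximation of a strategy by one that moves on a grid of times [15].

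**PROPOSITION 1.** *Let $f\in C^2(D)$ and $M=\max_i\sup_D|\partial_i^2f|$. For every integer $K\ge1$,*

$$e_{dK+1}(f)\le 5dM/K.$$

*In particular, $e_n(f)=O(1/n)$.*

This approximation makes no use of optimality. Our main result is that its exponent cannot be improved uniformly in $d$.

**THEOREM 2.** *For every $\varepsilon\in(0,1)$ there are a dimension $d=O(\varepsilon^{-2})$, a polynomial $f$ in $d$ variables and a constant $c>0$ such that*

$$e_n(f)\ge c\,n^{-1-\varepsilon}\qquad\text{for all }n\ge1.$$

*This remains true if the constraint $N\le n$ is weakened to $E_xN\le n$.*

If the payoff may depend on $n$, fewer coordinates suffice.

**THEOREM 3.** *Let $m\ge1$ and $d\ge10m+2$. There is a constant $C$ such that, for all large $n$,*

$$\sup_{\|f\|_{C^2(D)}\le1}e_n(f)\ge n^{-1-7/m}(\log n)^{-C}.$$

**REMARKS.** (i) The worst-case exponent over the unit ball of $C^2$ therefore lies between $1$ and $1+O(1/d)$.

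(ii) In Theorem 2 the payoff is fixed, but the starting point that exhibits the loss depends on $n$.

(iii) We do not determine the least dimension in which the exponent 2 fails. Theorem 3 shows that it is at most 82 for the $C^2$ ball. Nor do we determine whether the exponent equals 1 in some fixed dimension.

**2.2. A fee for switching.** Let $v^\kappa(x)=\sup E_x[f(X(\tau))-\kappa N]$.

**COROLLARY 4.** *If $f\in C^2(D)$, then $\sup_D(v-v^\kappa)=O(\kappa^{1/2})$ as $\kappa\downarrow0$. The polynomial in Theorem 2 can be chosen so that $\sup_D(v-v^\kappa)\ge c\kappa^{1/2+\varepsilon}$ for all small $\kappa$.*

**2.3. Lamination.** Given a continuous function $R_0$ on a box and a set of allowed directions, define

$$R_{n+1}(x)=\inf\{tR_n(y)+(1-t)R_n(z)\}.$$

The infimum is over $t\in[0,1]$ and points $y,z$ of the box such that $x=ty+(1-t)z$ and $y-z$ is zero or has an allowed direction. The functions $R_n$ decrease to $R_\infty$, the largest minorant of $R_0$ that is convex in the allowed directions.

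**THEOREM 5.** (i) *For the coordinate directions and $R_0\in C^2$, we have $\sup(R_n-R_\infty)=O(1/n)$. For every $\varepsilon\in(0,1)$ there is a polynomial $R_0$, on a box of dimension $d=O(\varepsilon^{-2})$, for which $\sup(R_n-R_\infty)\ge cn^{-1-\varepsilon}$ for all $n\ge1$.*

(ii) *The same lower bound holds for the rank-one directions, for some polynomial on a box of $d\times d$ matrices.*

## 3. Proofs.

For the lower bounds we minimize a cost, which is the negative of the payoff. Adapting a notion of Hyers and Ulam [7], call a continuous function $w$ on a convex set *$\delta$-convex* if

$$w(ty+(1-t)z)\le tw(y)+(1-t)w(z)+\delta,\qquad 0\le t\le1,$$

whenever $y$ and $z$ differ in only one coordinate. Equivalently, on each segment parallel to an axis, $w$ exceeds its convex envelope by at most $\delta$. The case $\delta=0$ is *separate convexity*.

**LEMMA 6.** *If $w$ is $\delta$-convex on $D$ and $E_xN<\infty$, then*

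$$E_xw(X(\tau))\ge w(x)-\delta E_xN.$$

**PROOF.** The event $\{N\ge k\}$ is known at time $\tau_{k-1}$. Given the past at that time, the $k$th run is a bounded displacement with mean zero along a known line. Jensen's inequality for the convex envelope on that line shows that the run lowers $w$ by at most $\delta$ in expectation. Sum over $k$ and use bounded convergence. $\square$

A *plan* is a finite rooted binary tree of points in which each node that is not a leaf lies strictly between its two children on a line parallel to an axis. We execute it by running the appropriate Brownian motion from a node until it reaches one of the children. This ends at a random leaf $Y$.

We shall construct a $\delta$-convex function and a plan that lowers it by much more than $\delta$. The construction is recursive. Ten extra coordinates allow a given plan to be repeated about $L$ times, on a spatial scale smaller by only $\sqrt L$. After $m$ stages, the innermost coordinate takes about $L^m$ steps of size $L^{-m/2}$. The price paid in smoothness is a power of $L$ that does not depend on $m$.

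### 3.1. Slicing time.

**PROOF OF PROPOSITION 1.** Fix an interior point $x$ and a strategy $T$. Let $\sigma_i$ be the absorption time of $B^i$. From any starting point,

$$E\sigma_i\le1,\qquad Ee^{\sigma_i/2}\le1/\cos1<2.$$

Put $t_k=-2\log(1-k/K)$ for $0\le k<K$, and $t_K=\infty$.

For the moment, allow play to continue on $\partial D$. Simulate $T$ up to time $\tau$. Whenever the simulation needs an unseen part of $B^i$, run $B^i$ to its next grid time $t_k$ or to absorption, breaking ties by index. By (1.1) and right-continuity this is nonanticipating. It uses at most $dK$ runs and ends at a point $Y\in\partial D$.

Let $S_i$ be the final reading of clock $i$. For $1\le k<K$,

$$t_k-t_{k-1}\le\frac4{K-k+1}=\frac4Ke^{t_{k-1}/2}.$$

Also $P(\sigma_i>t_{K-1})\le2/K$. Since $T_i(\tau)\le\sigma_i$, we obtain

$$E[S_i-T_i(\tau)]\le\frac4KEe^{\sigma_i/2}+E(\sigma_i-t_{K-1})^+\le\frac{10}K.$$

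We can pass from $X(\tau)$ to $Y$ by completing the unfinished blocks one coordinate at a time. Itô's formula then gives

$$|Ef(Y)-Ef(X(\tau))|\le5dM/K. \tag{3.1}$$

It remains to avoid hitting $\partial D$ early. By Brownian scaling, the same procedure can be carried out in the smaller box $x+r(D-x)$, where $r<1$. It then ends at a point distributed as $x+r(Y-x)$. Finish with one run of a coordinate for which $|Y_i|=1$. As $r\uparrow1$, the exit point converges in law to $Y$. $\square$

### 3.2. Registers.

Define $g$ by

$$g(0)=g'(0)=0,\qquad g''(t)=(1+t^2)^{-1/2}.$$

This function is even and positive away from $0$. At infinity, $g(t)=O(|t|\log|t|)$ and $g'(t)=O(\log|t|)$.

We represent a variable $\zeta_\nu$ by a pair of coordinates $(z_\nu,z'_\nu)$, called a *register*. The register is *at rest* if $z_\nu=z'_\nu$, and this common number is then its value. For a function $H(x,\zeta)$, with $x$ in a box and $\zeta$ in a cube $J^r$, put

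$$\mathcal AH(x,z,z')=\int_{[0,1]^r}H\bigl(x,(z'_\nu+t_\nu(z_\nu-z'_\nu))_\nu\bigr)\,dt .$$

Write $g_\nu=g(z_\nu-z'_\nu)$ and $\partial_\nu=\partial/\partial\zeta_\nu$. The next lemma restores convexity in the registers, while leaving register $\nu$ free to move wherever its *gate* $\Phi_\nu$ vanishes and the others are at rest.

**LEMMA 7.** *Let each $\Phi_\nu(x,\zeta)\ge0$ be smooth, separately convex in $x$ and independent of $\zeta_\nu$. Suppose that $|\partial_\mu\Phi_\nu|,|\partial_\mu^2\Phi_\nu|\le M$ for all $\mu,\nu$. Put*

$$G=3M\sum_\nu g_\nu\,\mathcal A\Phi_\nu+9M^2\sum_{\mu<\nu}g_\mu g_\nu .$$

*Let $H$ be smooth and $\delta$-convex in $x$, and suppose that for some $\eta\ge0$,*

$$|\partial_\nu H|,\ |\partial_\nu^2H|\le M(\Phi_\nu+\eta)\qquad\text{for all }\nu. \tag{3.2}$$

*Then $\mathcal AH+G$ is $\delta'$-convex in $(x,z,z')$, where $\delta'=\max\{\delta,\,3M\eta\,g(|J|)\}$.*

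**PROOF.** If a function $\phi$ of one variable satisfies $|\phi'|,|\phi''|\le b$, then

$$\Bigl|\int_0^1t^2\phi''(z'+t(z-z'))\,dt\Bigr|\le b\min\Bigl\{\frac13,\frac2{|z-z'|}\Bigr\}\le3b\,g''(z-z').$$

The second term in the minimum comes from integration by parts. Apply this in the variable $\zeta_\nu$, on which $\Phi_\nu$ does not depend, and average over the other variables. With $g_\nu''=g''(z_\nu-z'_\nu)$, we get

$$|\partial_{z_\nu}^2\mathcal AH|\le3Mg_\nu''(\mathcal A\Phi_\nu+\eta),\qquad|\partial_{z_\nu}^2\mathcal A\Phi_\mu|\le3Mg_\nu''.$$

The second inequality gives $\partial_{z_\nu}^2G\ge3Mg_\nu''\mathcal A\Phi_\nu$. Hence $\mathcal AH+G+3M\eta g_\nu$ is convex in $z_\nu$, and by symmetry in $z'_\nu$. The added term lies between $0$ and $\delta'$.

In the $x$ directions, $G$ is convex and $\mathcal AH$ is an average of $\delta$-convex functions. $\square$

### 3.3. Repeating a plan.

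From now on, $L$ is a large perfect square and $h=L^{-1/2}$. We write $A\lesssim B$ for $|A|\le C(\log L)^CB$. Constants may depend on $m$ and on the size of the box, but never on $L$.

To obtain a polynomial payoff later, we keep an algebraic description of the leaves. A *chart* is a polynomial map

$$(h,\omega)\mapsto(P,\varphi)\in\mathbb R^d\times\mathbb R,\qquad 0\le h\le1,\quad\omega\in[-2,2]^r,$$

for which some coordinates of $\omega$ are designated *discrete*. The parameter $\omega$ is *admissible* if its discrete coordinates lie in $h\mathbb Z$. By adding unused parameters, we let finitely many charts share one parameter space.

**PROPOSITION 8.** *Let $m\ge0$ and $d=10m+1$. There are constants $c,\rho>0$ and finitely many charts, with $O(1+m^2)$ parameters and all components bounded by $\rho$, with the following property. For each $R\ge\rho$ and all large $L$, there are smooth functions $u,F$ on $[-R,R]^d$ and a plan rooted at $0$ such that, with $a=L^{-m-6}$:*

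(a) *$u\ge0$ is separately convex, $u\lesssim1$, $Du\lesssim1$ and $D^2u\lesssim L$.*

(b) *$F\lesssim1$, $DF\lesssim L$ and $D^2F\lesssim L^2$.*

(c) *$u+aF$ is $\delta$-convex, with $\delta\lesssim aL^{-m}$.*

(d) *For every chart and every admissible $\omega$, we have $u(P)=0$ and $F(P)=\varphi$. The root and each leaf equal $P(h,\omega)$ for some chart and some admissible $\omega\in[-1,1]^r$.*

(e) *$F(0)=0$ and $EF(Y)\le-c$.*

Note that (d) confines the whole plan to $[-\rho,\rho]^d$.

**PROOF.** For $m=0$, take $u=0$, $F(x)=-x^2$, one run from $0$ to $\pm1$, and the chart $(\omega,-\omega^2)$.

Assume the result for $m$. We construct the objects for $m+1$ in five steps.

*Step 1. Periodic copies.* We glue translates of $u$ to a barrier by taking maxima, a standard device for separately convex functions (compare [11]). Put

$$\psi(x)=\sum_ix_i,\qquad\mathcal Z=\{k\in\mathbb Z^d:\psi(k)=0\}.$$

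Choose a smooth $\theta_0\ge0$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For a large constant $C_0$, the function

$$\Theta_0(x)=C_0\,g(\psi(x))+\theta_0(\psi(x))\sum_i\sin^2\pi x_i$$

satisfies $\partial_i^2\Theta_0\ge g''(\psi)$. It is $\mathcal Z$-periodic and vanishes exactly on $\mathcal Z$. The slab $|\psi|\le1$ is compact modulo $\mathcal Z$, so there is $\gamma>0$ such that $\Theta_0\ge4\gamma$ wherever $\operatorname{dist}(x,\mathcal Z)\ge1/8$.

Fix an integer $\ell$ so large that $|x|<\ell/8$ and $\Theta_0(x/\ell)\le\gamma$ on $[-\rho,\rho]^d$. Take $u,F$ from the induction hypothesis on $[-\ell,\ell]^d$. Choose $1\le\Lambda\lesssim1$ with $\Lambda\gamma\ge1+\sup u$, and put

$$\Theta(x)=\Lambda\bigl(\Theta_0(x/\ell)-2\gamma\bigr).$$

Let $\operatorname{smax}(s,t)=\frac12(s+t+\varrho(s-t))$, where $\varrho$ is smooth and convex and $\varrho(t)=|t|$ for $|t|\ge1$. This function is convex, is nondecreasing in each argument, and commutes with adding a constant to both arguments. It dominates $\max(s,t)$, with equality when $|s-t|\ge1$.

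On the disjoint balls $|x-k|\le\ell/3$, $k\in\ell\mathcal Z$, define

$$U(x)=\operatorname{smax}\bigl(u(x-k),\Theta(x)\bigr),\qquad\widetilde F(x)=\theta_1(x-k)F(x-k).$$

Here $\theta_1$ is a fixed smooth cutoff that equals 1 for $|x|\le\ell/4$ and is supported in $|x|<\ell/3$. Elsewhere put $U=\Theta$ and $\widetilde F=0$.

Outside the concentric balls of radius $\ell/8$ we have $\Theta\ge1+\sup u$, so $U=\Theta$ there. Thus $U$ is smooth and nonnegative. On $k+[-\rho,\rho]^d$ we have $\Theta\le-1$, so $U$ and $\widetilde F$ are translates of $u$ and $F$ there.

We claim that $U+a\widetilde F$ is $\delta$-convex on $\mathbb R^d$. The function $\widetilde\Theta=\Theta+a\widetilde F$ is separately convex for large $L$, because $aD^2\widetilde F\to0$ and $\partial_i^2\Theta$ is bounded below by a positive constant on the balls. On the ball of radius $\ell/4$ about $k$,

$$U+a\widetilde F=\operatorname{smax}\bigl((u+aF)(\cdot-k),\widetilde\Theta\bigr).$$

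Fix a line parallel to an axis. On each chord cut out by these balls, replace $u+aF$ by its convex envelope. This lowers $U+a\widetilde F$ by at most $\delta$. The new function is convex on each chord and still equals $\widetilde\Theta$ outside the balls of radius $\ell/8$. It is therefore locally convex on the line, hence convex. This proves the claim. The same argument with $a=0$ shows that $U$ is separately convex.

*Step 2. Five registers.* Let $R$ be the size of the box required at stage $m+1$. We work on

$$x\in[-R\sqrt L,R\sqrt L]^d,\qquad\zeta=(\lambda,j,s,b_0,b_1)\in[-RL,RL]^5 .$$

The variable $\lambda$ will switch the old problem on and off, $j$ will select a translate of it, and $s$ will record $\psi(x)$. The variables $b_0$ and $b_1$ will take turns holding the accumulated value of $F$.

Choose a smooth $\theta_2\ge0$ supported in $(-1,1)$ whose integer translates sum to 1. With $\mathbf e_1$ the first coordinate vector, put

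$$\bar u(x,j)=\sum_{i\in\mathbb Z}\theta_2(j-i)\,U(x-i\ell\mathbf e_1),$$

and define $\bar F$ from $\widetilde F$ in the same way. Then $\bar u$ is separately convex in $x$, and $\bar u+a\bar F$ is $\delta$-convex in $x$. For $k\in\mathbb Z^d$ and $y\in[-\rho,\rho]^d$,

$$\bar u(\ell k+y,\psi(k))=u(y),\qquad\bar F(\ell k+y,\psi(k))=F(y). \tag{3.3}$$

Since the derivatives of the partition of unity sum to zero, derivatives of $\bar u$ in $j$ involve only differences of neighboring translates of $U$. Hence $\bar u\lesssim L$ and $D_x^2\bar u\lesssim L$, while all other first and second derivatives of $\bar u$ are $\lesssim1$. A derivative of $\bar F$ of total order at most two, with $i$ differentiations in $x$, is $\lesssim L^i$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/3]$ and equals 1 on $[2/3,\infty)$. Put

$$\Delta=b_1-b_0+\bar F,\qquad p=\chi(\lambda)\bar u,\qquad q=b_0+\chi(\lambda)\Delta .$$

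The gates are

$$\Phi_\lambda=\bar u+g(\psi(x)-s)+L^{-5}\Delta^2,\qquad\Phi_j=\Phi_{b_1}=\chi(\lambda),\qquad\Phi_{b_0}=1-\chi(\lambda),\qquad\Phi_s=0 .$$

Each gate is nonnegative and independent of its own variable. Since $\Delta\lesssim L$, the first and second derivatives of $L^{-5}\Delta^2$ are $\lesssim L^{-2}$. On the other hand, $g''(\psi(x)-s)\ge1/(CL)$. Thus $\Phi_\lambda$ is separately convex in $x$ for large $L$. Every gate satisfies $\Phi_\nu\lesssim L$ and $D_x^2\Phi_\nu\lesssim L$, and its other first and second derivatives are $\lesssim1$.

We check (3.2) with some $M\lesssim1$.

- The first two derivatives of $p$ and $q$ in $j$, and in $b_1$, are $\lesssim\chi(\lambda)$.
- Those in $b_0$ are at most $1-\chi(\lambda)$ in absolute value, and those in $s$ vanish.
- Those in $\lambda$ are $O(\bar u)$ for $p$ and $O(|\Delta|)$ for $q$. Moreover, $a|\Delta|\le L^{-5}\Delta^2+a^2L^5$.

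So Lemma 7 applies to $H=p$ with $\eta=0$, and to $H=p+aq$ with $\eta=a^2L^5$, with the same $G$. Consequently,

$$V=\mathcal Ap+G$$

is nonnegative and separately convex, and $V+a\mathcal Aq$ is $\delta'$-convex with

$$\delta'\lesssim\delta+a^2L^6\lesssim aL^{-m}. \tag{3.4}$$

*Step 3. Rescaling.* On our domain, $g_\nu\lesssim L$ and the first two derivatives of $g_\nu$ are $\lesssim1$. The bounds of Step 2 therefore give

$$V\lesssim L^2,\qquad\mathcal Aq\lesssim L,\qquad D_x^2V\lesssim L^2,\qquad D_x^2\mathcal Aq\lesssim L^2 .$$

All other first and second derivatives of $V$ and $\mathcal Aq$ are $\lesssim L$. In the $d+10$ coordinates

$$\hat x=hx,\qquad\hat z=h^2z,\qquad\hat z'=h^2z',$$

define

$$u^+=L^{-2}V,\qquad F^+=L^{-1}\mathcal Aq .$$

These functions satisfy (a) and (b). Since $u^++(a/L)F^+=L^{-2}(V+a\mathcal Aq)$, property (c) for $m+1$ follows from (3.4).

*Step 4. The new plan.* We describe it in the unscaled coordinates. To *set* a resting register to a new value $t$, run $z_\nu$ until it reaches either $t$ or the point $\pm L$ on the opposite side. If it reaches $t$, do the same with $z'_\nu$. Reaching $\pm L$ is a *breakdown*, which ends the plan. If the old value $t_0$ and the new value $t$ lie in $[-L/2,L/2]$, a breakdown has probability at most $4|t-t_0|/L$.

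Inspection of the gates shows that $p$ and $q$ do not depend on $\zeta_\nu$ when $\Phi_\nu=0$. If in addition the other registers are at rest, then $G=0$. In that situation, setting register $\nu$ changes neither $V$ nor $\mathcal Aq$, even if it breaks down.

A *cycle* starts with all registers at rest, $\lambda=0$ and $x=\ell k$ for some $k\in\mathbb Z^d$. It has four parts.

1. Set $j$ to $\psi(k)$, $s$ to $\psi(x)$ and $b_1$ to $b_0$. Now $\Phi_\lambda=0$ by (3.3). Set $\lambda$ to 1.
2. Execute the old plan translated by $\ell k$, arriving at $x=\ell k+Y$.
3. Set $s$ to $\psi(x)$ and $b_0$ to $b_1+F(Y)$. Again $\Phi_\lambda=0$. Set $\lambda$ to 0.
4. Run each $x_i$ until it is a multiple of $\ell$.

Every register is moved only while its gate vanishes. Thus $V=0$ throughout parts 1, 3 and 4. The function $\mathcal Aq$ changes only in part 2, where it changes by $F(Y)$.

Start at the origin and perform $K=\lfloor c_0L\rfloor$ cycles. Stop earlier at a breakdown, or if $|x|>\sqrt L/2$ at the start of a cycle.

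The prescribed register changes in one cycle total at most a constant. For small $c_0$, all register values therefore stay in $[-L/2,L/2]$, and the probability of any breakdown is at most $1/4$. The process $x$ is a martingale, and each of its coordinates changes by at most $\ell$ in a cycle. By Doob's inequality, the second stopping condition has probability at most $4d\ell^2K/L$, which is also at most $1/4$ for small $c_0$.

Each of the $K$ copies of part 2 is therefore executed with probability at least $1/2$. At the final leaf,

$$EF^+\le-cK/(2L).$$

Since $F^+(0)=0$, this proves (e) with a new constant.

*Step 5. The new charts.* Let $(P,\varphi)$ be an old chart evaluated at an admissible parameter, and let $k\in\mathbb Z^d$. Consider three types of states.

- *Type I.* Here $\lambda=0$, while $x$ and the other registers are arbitrary. All registers are at rest except possibly one of $j,s,b_1$.
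- *Type II.* Here $\lambda=1$, $x=\ell k+P$ and $j=\psi(k)$. The other registers are arbitrary. All registers are at rest except possibly one of $s,b_0$.
- *Type III.* Here $x=\ell k+P$, $j=\psi(k)$, $s=\psi(x)$ and $b_0=b_1+\varphi$. The registers $j,s,b_0,b_1$ are at rest, and the pair representing $\lambda$ is arbitrary.

In all three cases $V=0$. In type I we have $\mathcal Aq=b_0$, and in the other two we have $\mathcal Aq=b_1+\varphi$. The root and all leaves of the new plan are of these types.

Take $\hat k=hk$ as new discrete parameters, and the unrestricted rescaled coordinates as new continuous parameters. After rescaling, the prescribed quantities become

$$\hat x=\ell\hat k+hP,\quad\hat z_j=h\psi(\hat k),\quad\hat z_s=h\psi(\hat x),\quad\hat z_\lambda\in\{0,h^2\},\quad L^{-1}(b_1+\varphi)=\hat z_{b_1}+h^2\varphi .$$

These formulas give finitely many charts that depend on neither $L$ nor $R$, and we take the new $\rho$ to bound them. For the root and the leaves, all parameters can be chosen in $[-1,1]$. We have added $O(d)$ parameters. This proves (d) and completes the induction. $\square$

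**PROOF OF THEOREM 3.** Take $R=\rho+1$ and use $w=u+aF$ as the cost. Add at least one coordinate on which $w$ does not depend. The plan stays in the interior of the box, and a last run of an added coordinate takes it to the boundary. Its expected cost is at most $-ca$.

By Lemma 6, every strategy from the origin with at most $n$ runs costs at least $-n\delta$. The loss is therefore at least $ca/2$ when $n\le L^m(\log L)^{-C}$. Divide $w$ by its $C^2$ norm, which is $\lesssim L$, and take the least large square $L$ that satisfies this condition. The resulting loss is at least $L^{-m-7}$ divided by a power of $\log L$. $\square$

### 3.4. A single polynomial.

The function $u+aF$ depends on $L$, but the charts do not. The only condition in (d) that is not described by a fixed polynomial is membership in $h\mathbb Z$. We enforce it with a counter that advances in steps of $h$.

Let $y$ range over a box $[0,4]^J$, and put $\Pi(y)=\prod_iy_i$. A *counter* consists of eight of these coordinates, named $\alpha,\alpha',\beta,\beta',\mu_1,\dots,\mu_4$. Put $\xi=\mu_1-\mu_2$, $\xi'=\mu_3-\mu_4$ and

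$$\begin{aligned}Q_h={}&\xi^2(\beta-\beta')^2+(\xi-h)^2(\alpha-\alpha')^2\\&+(\xi-\xi')^2\bigl[(\beta-\alpha)^2(\beta-\alpha-h)^2+C_1(\alpha-\alpha')^2+C_1(\beta-\beta')^2\bigr].\end{aligned}$$

Choose the constant $C_1$ so that the bracket is separately convex on the box for $0\le h\le1$. Then each of the three summands is separately convex.

**LEMMA 9.** *Let $1/h$ be a positive integer.*

(i) *For each $t\in[1,3]\cap h\mathbb Z$, the counter can be taken from $(1,\dots,1)$ to $(t,\dots,t)$ by finitely many increases of single coordinates. On the whole line containing each move, $Q_h$ vanishes.*

(ii) *There is a smooth separately convex function $\Gamma\le Q_h$ on $[0,4]^J$, with $\Gamma(1,\dots,1)=0$, such that*

$$\Pi\operatorname{dist}(\alpha,h\mathbb Z)^2\le Ch^{-6}(Q_h-\Gamma)+3\Pi\xi^2 .$$

*The constant $C$ and a bound on $D^2\Gamma$ can be chosen independently of $h$.*

**PROOF.** Starting with all eight coordinates equal, increase them by $h$ in the order

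$$\beta,\ \beta',\ \mu_1,\ \mu_3,\ \alpha,\ \alpha',\ \mu_2,\ \mu_4 .$$

During each move, every summand of $Q_h$ has a zero factor that does not involve the moving coordinate. Repeating this proves (i).

For (ii), let $\sigma(t)=h^2\sin^2(\pi t/h)$ and write $\chi$ for $\chi(\xi/h)$. Put

$$\Upsilon=(1-\chi)\sigma(\alpha)+\chi\sigma(\beta),\qquad\Pi^*=(9-\mu_1-\mu_2)\Pi,\qquad\Gamma=Q_h-c_1h^6\Pi^*\Upsilon .$$

We have $\Pi^*\ge\Pi$ and

$$4\operatorname{dist}(\alpha,h\mathbb Z)^2\le\sigma(\alpha)\le\Upsilon+h^2\chi\le\Upsilon+9\xi^2 .$$

This gives the stated inequality. The value at $(1,\dots,1)$ and the bound on $D^2\Gamma$ are immediate. It remains to prove separate convexity for a small constant $c_1$.

In the direction $\alpha$, we have $|\partial_\alpha^2(\Pi^*\Upsilon)|\le C(1-\chi)$. Wherever $\chi<1$, we also have $\partial_\alpha^2Q_h\ge2(\xi-h)^2\ge2h^2/9$. Similarly, $|\partial_\beta^2(\Pi^*\Upsilon)|\le C\chi$, while $\partial_\beta^2Q_h\ge2\xi^2\ge2h^2/9$ wherever $\chi>0$.

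For the direction $\mu_1$, put $e=\min(|\beta-\alpha|,|\beta-\alpha-h|)$. The function $\sqrt\sigma$ is $h$-periodic and $\pi$-Lipschitz, and $\Upsilon\ge\min(\sigma(\alpha),\sigma(\beta))$. Hence

$$|\sigma(\beta)-\sigma(\alpha)|\le2\pi e\sqrt\Upsilon+\pi^2e^2 .$$

Let $\Pi_1$ be the product of all coordinates other than $\mu_1$. Then $\partial_{\mu_1}^2\Pi^*=-2\Pi_1$, and so

$$-\partial_{\mu_1}^2(\Pi^*\Upsilon)\ge\Pi_1\bigl[2\Upsilon-Ch^{-2}(e\sqrt\Upsilon+e^2)\bigr]\ge-C'h^{-4}e^2 .$$

On the other hand,

$$\partial_{\mu_1}^2Q_h\ge2(\beta-\alpha)^2(\beta-\alpha-h)^2\ge h^2e^2/2 .$$

The direction $\mu_2$ is handled in the same way. A small $c_1$ thus makes $\Gamma$ convex in these four directions. In every remaining coordinate, $\Pi^*\Upsilon$ is affine. $\square$

**PROOF OF THEOREM 2.** Take the least integer $m\ge2$ with $13/(m-1)\le\varepsilon$. Apply Proposition 8 with $R=\rho+1$, and write $w=u+aF$.

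*The polynomial.* Label the charts by distinct numbers $t_1,\dots,t_I\in[-1,1]$. Lagrange interpolation in an extra parameter $\omega_0\in[-2,2]$ combines them into one polynomial map $(P,\varphi)$. Let $\Omega$ be the set of admissible parameters with $\omega_0\in\{t_1,\dots,t_I\}$.

Introduce coordinates $y\in[0,4]^J$ as follows. Each discrete parameter has its own counter and is read as $\alpha-2$. Every other parameter has a single coordinate $y_i$ and is read as $y_i-2$. Thus $\omega$ is an affine function of $y$, and $J=O(m^2)$. Indexing the counters by $\nu$, put

$$S_t=\sum_\nu Q_{t,\nu}+\Pi\Bigl[|x-P(t,\omega)|^2+\prod_{i=1}^I(\omega_0-t_i)^2+\sum_\nu\xi_\nu^2\Bigr].$$

With two more coordinates $t,t'\in[-1,1]$ and a large constant $C_2$, define the cost

$$\mathcal C=S_t+t^{2m+24}\,\Pi\,\varphi(t,\omega)+C_2(t-t')^2 . \tag{3.5}$$

Add one last coordinate in $[-1,1]$ on which $\mathcal C$ does not depend. Then $\mathcal C$ is a polynomial in $O(m^2)$ variables, and it does not depend on $L$. The payoff is $f=-\mathcal C$.

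The starting point has $x=0$, $y=(1,\dots,1)$, $t=t'=h$ and last coordinate $0$. Put

$$\eta=h^{2m+24}=L^{-m-12}.$$

*A good strategy.* Execute the plan of Proposition 8. Its leaf has the form $Y=P(h,\omega)$, for some $\omega\in\Omega$ with all components in $[-1,1]$. Now raise the coordinates of $y$ until they encode this $\omega$, using Lemma 9(i) for the counters. Each increase is a run that ends either at its target or at $0$.

If a run ends at $0$, the process has reached the boundary. There $\Pi=0$ and all the $Q_{h,\nu}$ vanish, so $\mathcal C=0$. If all runs reach their targets, then $S_h=0$ and $\varphi=F(Y)$, and we finish by running the last coordinate. In both cases the final cost is $\eta\Pi F(Y)$. Since $\Pi$ is affine in each coordinate, $E[\Pi\mid Y]=1$. Therefore

$$E\mathcal C=\eta\,EF(Y)\le-c\eta . \tag{3.6}$$

*A lower bound for all strategies.* Let $x$ and $\omega$ be arbitrary, and put

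$$\mathcal E=|x-P(h,\omega)|^2+\operatorname{dist}(\omega,\Omega)^2 .$$

Let $\omega^*$ be a point of $\Omega$ nearest to $\omega$. The nonnegative function $u$ vanishes at the interior point $P(h,\omega^*)$, so its gradient vanishes there too. The map $(P,\varphi)$ is Lipschitz. Properties (a), (b) and (d) thus give

$$w(x)-a\varphi(h,\omega)\lesssim L\mathcal E+aL\sqrt{\mathcal E}.$$

For large $L$ it follows that

$$w(x)\le a\varphi(h,\omega)+L^2(\mathcal E+a^2). \tag{3.7}$$

Let $\Gamma$ be the sum, over all counters, of the functions in Lemma 9(ii). Since $\operatorname{dist}(\omega_0,\{t_i\})^2\le C\prod_i(\omega_0-t_i)^2$ and $h^{-6}=L^3$, that lemma gives

$$0\le\Pi\mathcal E\le CL^3(S_h-\Gamma).$$

Multiply (3.7) by $L^{-6}\Pi$, and note that $L^{-6}a=\eta$ and $aL^2\to0$. For large $L$ we obtain, uniformly on the box,

$$L^{-6}\Pi w+\tfrac12\Gamma\le\eta\Pi\varphi(h,\omega)+\tfrac12S_h+o(\eta). \tag{3.8}$$

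We must also allow for the controller moving $t$. The polynomial $S_t$ is a sum of squares with bounded nonnegative weights that do not depend on $t$. Hence

$$S_t\ge\tfrac12S_h-C(t-h)^2 .$$

By Taylor's formula, and because $\eta^2/h^2=o(\eta)$,

$$|t^{2m+24}\varphi(t,\omega)-\eta\varphi(h,\omega)|\le C\frac\eta h|t-h|+C(t-h)^2\le o(\eta)+C'(t-h)^2 .$$

Finally, $(t-t')^2\ge(t-h)^2-2(t-h)(t'-h)$. Choose $C_2$ large enough to absorb the multiples of $(t-h)^2$ above. This choice does not depend on $L$. Put

$$W=L^{-6}\Pi w+\tfrac12\Gamma-2C_2(t-h)(t'-h).$$

The function $\Pi$ is nonnegative, bounded and affine in each coordinate. The function $\Gamma$ is separately convex, and the last term of $W$ is affine in each coordinate. Together with (3.8) and property (c), this gives

$$W\le\mathcal C+o(\eta),\qquad W\text{ is }\delta\text{-convex with }\delta\lesssim\eta L^{-m}. \tag{3.9}$$

Moreover, $W$ vanishes at the starting point. By Lemma 6, every strategy with $EN<\infty$ satisfies

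$$E\mathcal C\ge-\delta\,EN-o(\eta). \tag{3.10}$$

Given a large $n$, let $L$ be the least square with $L^{m-1}\ge n$. Then $n\delta=o(\eta)$. Comparing (3.6) with (3.10), we see that the constraint $EN\le n$ loses at least

$$c\eta/2\ge c'\,n^{-(m+12)/(m-1)}\ge c'\,n^{-1-\varepsilon}.$$

Small $n$ are covered by monotonicity, after reducing $c'$. $\square$

**PROOF OF COROLLARY 4.** Proposition 1 gives $v-v^\kappa\le C/n+\kappa n$. Taking $n$ of order $\kappa^{-1/2}$ proves the upper bound.

For the lower bound, let $L$ be the least square with $L^{-2m-11}\le\kappa$. For small $\kappa$, (3.9) gives $\delta\le\kappa$. Then (3.10) shows that $E[\mathcal C+\kappa N]\ge-o(\eta)$ for every strategy. By (3.6), the loss is at least

$$c\eta/2\ge c'\kappa^{(m+12)/(2m+11)}\ge c'\kappa^{1/2+\varepsilon}.\qquad\square$$

### 3.5. Lamination.

**PROOF OF THEOREM 5.** For the coordinate directions, $R_\infty(x)$ is the infimum of $ER_0(Y)$ over plans rooted at $x$. Apply the time slicing of Section 3.1 to such a plan, allowing play on the boundary. By (3.1), the expected cost changes by at most $5dM/K$. By Jensen's inequality and induction, a strategy with at most $dK$ runs costs at least $R_{dK}(x)$. This proves the upper bound in (i).

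For the lower bound, take $R_0=\mathcal C$ from (3.5). Induction using (3.9) gives

$$R_n\ge W-n\delta-o(\eta).$$

At the starting point, $W=0$, and $R_\infty\le-c\eta$ by (3.6). Choose $L$ as in the proof of Theorem 2.

For (ii) we penalize the distance from the diagonal matrices, in the spirit of [13]. Consider the matrices $A$ whose diagonal lies in the box of $\mathcal C$ and whose other entries lie in $[-1,1]$. Put

$$O(A)=\sum_{i\ne j}A_{ij}^2,\qquad R_0(A)=\mathcal C(\operatorname{diag}A)+C_3O(A),\qquad\widehat W(A)=W(\operatorname{diag}A)+C_3O(A).$$

The good plan can be executed on diagonal matrices, and $\widehat W\le R_0+o(\eta)$. It therefore suffices to show that $\widehat W$ satisfies the inequality defining $\delta$-convexity along every rank-one segment, with $C_3$ independent of $L$.

Let $\Xi$ have rank one and diagonal $b$. Choose $i$ to maximize $|b_i|$, and write $b=b_i\mathbf e_i+b'$. Since $b_ib_j=\Xi_{ij}\Xi_{ji}$, we have $|b|\,|b'|\le C\,O(\Xi)$. The second derivatives of $W$ are bounded uniformly in $L$, by Proposition 8 and Lemma 9. With $x=\operatorname{diag}A$, it follows that

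$$W(x+sb)\ge W(x+sb_i\mathbf e_i)+s\,DW(x)\cdot b'-C's^2O(\Xi).$$

The intermediate point $x+sb_i\mathbf e_i$ lies in the box whenever $x$ and $x+sb$ do.

Average this inequality over a two-point distribution of $s$ with mean zero. The first term on the right has mean at least $W(x)-\delta$, and the second has mean zero. Also,

$$E\,O(A+s\Xi)=O(A)+O(\Xi)\,Es^2 .$$

Taking $C_3\ge C'$ gives $E\widehat W(A+s\Xi)\ge\widehat W(A)-\delta$, as required. $\square$
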